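**Monitoring Treaties in Congested Waters: A Five-Fourths Rule for When Defection Earns No Extra Rent**

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Perry's model of a congested sea, states issue fishing quotas but cannot direct their vessels, and no state monitors its own fleet. This paper studies a treaty that requires monitoring, observed before quotas are set, and places no limit on quotas. Each state is assumed to have one licensing zone, fish do not migrate, and no foreign fleet is cheaper in a zone than the owner's. For any number of states and any convex rent functions, a lone defector that values no foreign zone above its own earns exactly its treaty rent in every equilibrium. In the Gordon–Schaefer model, foreign zones may be worth up to 5/4 of its own. An equilibrium in which the other states do not randomize then exists, and every such equilibrium gives the defector exactly its treaty rent. The constant 5/4 is sharp. In these cases the rent-maximizing outcome is subgame perfect if monitoring is prepaid. With Gordon–Schaefer zones, no envy, and small positive trespass costs, a reciprocal treaty gives strictly less rent to a state that leaves and stops monitoring.

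**1. Introduction**

In the East China Sea (ECS), fleets from several countries can reach the same grounds at nearly the same cost. Fishing rights have been divided by agreement, yet encroachment continues. Perry (2021) explains this with a game in which states cannot order their vessels to trespass, but can issue so many quotas that some vessels do. States may also restrain their own fleets through monitoring, control and surveillance (MCS). Perry proves that, with one fishery per state, none will pay for it.

Perry then asks what enforceable policy could do better, and proposes a bargain over quotas and mutually observable MCS. Whether a state would keep such a bargain is left open. The existing theory is discouraging: in the standard model of a common fishery, a quota agreement among all states is unstable once there are three of them (Pintassilgo and Lindroos 2008).

This paper shows that the gain from defecting can be removed by leaving quotas out of the agreement. Under a *monitoring treaty*, each state keeps its vessels in its own waters and issues as many quotas as it likes. MCS is observed before quotas are set. The theorems concern defection by a single state. They assume one licensing zone per state, no migration of fish, and *home advantage*: after the cost of evading patrols is counted, no foreign fleet is cheaper in a zone than the owner's.

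The first result holds for any number of states and any convex rent functions. If a defector values no foreign zone above its own, then every equilibrium, pure or mixed, gives it exactly the rent it had under the treaty (Theorem 1). This is so even though it alone may fish the whole sea, and even if there are no patrols.

The second result finds how much inequality the treaty can bear in the Gordon–Schaefer model. Suppose no foreign zone is worth more to the defector than 5/4 of its own. Then there is an equilibrium in which the other states do not randomize, and the defector gains no rent in any such equilibrium. No larger constant works (Theorem 2). If zones differ only in size and trespass costs are uniform, the same conclusion holds for any fixed size ratio once there are enough states (Theorem 3).

The reason is that each remaining member defends its zone by raising its quota. The defector's vessels go abroad only after its own zone has become as poor as its neighbors', and under these conditions that sacrifice cancels the gain.

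All that a defector can then gain is the cost of its MCS, so the treaty is self-enforcing if that cost is prepaid. Theorem 4 replaces prepayment with reciprocity, under which members protect only members' waters. With Gordon–Schaefer zones, no envy, and small positive trespass costs, a state that leaves and stops monitoring loses rent in every equilibrium.

Section 2 reviews related work. Section 3 gives the model and the theorems, Section 4 presents examples, and Section 5 concludes. Proofs are in the appendices.

**2. Literature Review**

Most work on fisheries agreements lets the members choose effort jointly and asks whether one would rather free ride (Pintassilgo, Kronbak, and Lindroos 2015). With identical states in the Gordon–Schaefer model, the grand coalition is stable only when there are two (Pintassilgo and Lindroos 2008). Finus, Schneider, and Pintassilgo (2020) add exclusive zones and migrating fish. In that literature the stock crosses boundaries, whereas in Perry's model the vessels do. Repeated play can support cooperation among a limited number of patient states (Hannesson 1997). The game here is played once.

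The idea that an incomplete agreement can be more stable than a complete one appears in Battaglini and Harstad (2016), where the cause is a hold-up problem in investment. In industrial organization, Belleflamme and Bloch (2004) study reciprocal agreements to stay out of each other's markets, and Byford and Gans (2014) sustain such arrangements dynamically. Their firms choose which markets to supply. Section 4 shows that the present result fails if states can do the same.

Two ingredients of the argument are known. An owner may overexploit a resource to discourage trespass (Hotte 2005), an effect Perry observes numerically. Kinked payoffs can also force randomization, as in Cournot markets joined by a limited transmission line (Borenstein, Bushnell, and Stoft 2000). The equilibria of Theorem 2, in which only one player randomizes, resemble the one Krishna (1989) finds for a duopoly under an export restraint. The contribution here is the exact bound on a defector's rent for any number of unequal states, and its consequence for treaties.

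**3. The Monitoring Treaty Game**

There are $n\ge2$ states, and state $k$ owns zone $k$. When total effort in that zone is $E$, each of the owner's vessels there earns the steady-state rent $R_k(E)$. The function $R_k$ is continuous, strictly decreasing, convex and eventually negative, with $\alpha_k=R_k(0)>0$. In the Gordon–Schaefer model used by Perry,

$$R_k(E)=\alpha_k-\frac{E}{w_k},\qquad \alpha_k=p_kq_kZ_k-c_k,\qquad w_k=\frac{r_k}{p_kq_k^2Z_k}. \tag{1}$$

Here $p_k$ is the price, $q_k$ the catchability, $Z_k$ the carrying capacity, $r_k$ the growth rate and $c_k$ the cost per vessel. Convexity also covers Gompertz growth, and a zone made of several Gordon–Schaefer fisheries under one license.

Let $D_k(\rho)$ be the effort at which rent falls to $\rho\ge0$, with $D_k(\rho)=0$ for $\rho\ge\alpha_k$. This function is convex as well. Write $z_+=\max\{z,0\}$.

A vessel of state $k$ in a foreign zone $j$ earns $R_j(E_j)-d_{kj}-\beta_m m_k$, where $m_k\ge0$ is its own state's MCS and $\beta_m>0$. In Perry's model $d_{kj}=c_k+\beta_kP_j-c_j$, where $P_j$ measures patrols and $\beta_k$ their effect on $k$'s vessels. Here the trespass costs $d_{kj}$ are arbitrary, subject to the standing assumption of home advantage:

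$$d_{kj}\ge0\quad\text{for all }k\ne j. \tag{2}$$

With $d_{kk}=0$, define

$$v_{kj}=\max_{\omega\ge0}\ \omega D_j(\omega+d_{kj}),\qquad v_k=v_{kk},\qquad \kappa_k=\max_{j\ne k}\frac{v_{kj}}{v_k}. \tag{3}$$

Thus $v_{kj}$ is what zone $j$ would be worth to $k$ as its only user, and $v_k$ is the rent at Perry's legal optimum. Call $\kappa_k$ the *envy ratio* of state $k$. By (2), $v_{kj}\le v_j$, and total rent in the sea never exceeds $\sum_kv_k$.

The game has three stages. States first choose MCS, which everyone observes. They then choose quotas $F_k\in[0,\bar F]$ simultaneously, where $\bar F>\sum_jD_j(0)$; larger quotas would earn nothing. Finally, vessels choose where to fish.

*3.1. Subgame for Fishing Locations*

Let $f_{kj}$ be the effort of $k$'s vessels in zone $j$. Put $E_j=\sum_kf_{kj}$, $\rho_j=R_j(E_j)$ and

$$\pi_k=\max\Big\{0,\ \rho_k,\ \max_{j\ne k}(\rho_j-d_{kj}-\beta_mm_k)\Big\}.$$

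In a subgame equilibrium, $k$'s vessels fish only where they earn $\pi_k$, and $\sum_jf_{kj}\le F_k$, with equality if $\pi_k>0$. The *rent* of state $k$ is $F_k\pi_k$. Its utility is its rent less its spending on MCS.

As in Beckmann, McGuire, and Winsten (1956), these are the optimality conditions for maximizing

$$\sum_j\int_0^{E_j}R_j(z)\,dz-\sum_{k\ne j}(d_{kj}+\beta_mm_k)f_{kj}$$

subject to the quotas. The first sum is strictly concave in the efforts $E_j$. Hence efforts and rents are unique, and they are continuous in the quotas and parameters. By (2), $\rho_j\ge0$, so $E_j=D_j(\rho_j)$.

A game with compact strategy sets and continuous payoffs has a mixed Nash equilibrium (Glicksberg 1952), so the quota stage always has one. Below, "equilibrium" includes mixed equilibria, and rents are expected rents.

*3.2. Defection Without Envy*

The treaty requires an MCS level $\bar m$ with $\beta_m\bar m>\max_j\alpha_j$, which stops all trespass. If every state complies, each issues its legally optimal quota and earns $v_k$.

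Suppose one state $h$, the *holdout*, chooses some $m_h<\bar m$, while the other states, the *members*, comply. The quota stage that follows is the *holdout game*. Let $U$ denote the holdout's equilibrium rent.

**Theorem 1. A holdout without envy gains no rent.**

For any $n$, any convex rent functions and any $m_h$, every equilibrium of the holdout game satisfies

$$v_h\le U\le\max\{1,\kappa_h\}\,v_h.$$

In particular, $U=v_h$ whenever $\kappa_h\le1$.

*Proof.* See Appendix A.

Access to the whole sea is therefore worth no more than the best single zone.

*3.3. Unequal Zones*

Call $h$ *deterred* if, for every $m_h$, the holdout game has an equilibrium in which no member randomizes, and $U=v_h$ in every such equilibrium.

**Theorem 2. The five-fourths rule.**

Assume the Gordon–Schaefer model (1).

(i) If $\kappa_h\le5/4$, then $h$ is deterred. In particular, every state is deterred if $\max_kv_k\le\frac54\min_kv_k$.

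(ii) For every $n\ge2$ and $\kappa>5/4$, there is a sea with $\kappa_h=\kappa$ in which $m_h=0$ gives $U>v_h$ in every equilibrium.

*Proof.* See Appendix A.

In the example for part (ii), the holdout can reach only one neighbor. Having many accessible neighbors helps the treaty.

**Theorem 3. Many states allow any fixed inequality.**

Assume (1), with all $\alpha_k$ equal and all $d_{kj}$ ($k\ne j$) equal. Let $K=\max_kv_k/\min_kv_k$. If $n\ge200K^4$, every state is deterred.

*Proof.* See Appendix A.

*3.4. Paying for MCS*

**Corollary. A prepaid treaty is self-enforcing.**

Suppose each state either has envy ratio at most 1 or is deterred. Suppose also that MCS is prepaid, so that lowering it saves no money. Then full compliance with legally optimal quotas is a subgame perfect outcome, and it maximizes total rent.

*Proof.* After a single defection, prescribe an equilibrium with $U=v_h$. After several defections, prescribe any equilibrium. No state gains by deviating at any stage. ∎

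Prepayment matters because a holdout can always secure $v_h$ while the members protect its zone. A *reciprocal treaty* withdraws that protection: members apply their MCS only to trespass in members' zones. Membership is now taken to be a yes-or-no choice, and a state that leaves uses no MCS.

**Theorem 4. Leaving a reciprocal treaty is strictly costly.**

Assume (1) and $\kappa_h\le1$, and put $s=w_h/\sum_jw_j$. Suppose that for every $j\ne h$,

$$d_{hj}>0\qquad\text{and}\qquad d_{hj}+d_{jh}<\frac{\alpha_h}{2}\cdot\frac{1-\sqrt s}{1+\sqrt s}. \tag{4}$$

Then there is an $\eta>0$ such that $U\le v_h-\eta$ in every equilibrium after $h$ leaves the reciprocal treaty. The same holds for all sufficiently close parameters satisfying (2).

*Proof.* See Appendix A.

If these hypotheses hold for every state and each state's MCS costs less than its $\eta$, every state strictly prefers to stay. No prepayment, transfer or repeated play is needed.

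**4. Examples**

*4.1. Example 1: Identical Zones Without Patrols*

Let $R_k(E)=1-E$ and $d_{kj}=0$, so that $v_k=1/4$. Without MCS the sea is an ordinary commons. In its symmetric equilibrium each state earns $n/(n+1)^2$.

If one state abandons the monitoring treaty, there is an equilibrium in which each member raises its quota from $1/2$ to $\sqrt n/(\sqrt n+1)$. The holdout issues $\sqrt n/2$ quotas with probability $2\sqrt n/(2\sqrt n+1)$, and its vessels then spread over the whole sea. Otherwise it issues $1/2$, and they stay home. Either choice earns exactly $1/4$.

Table 1 compares this with other arrangements. Appendix B verifies the entries.

Table 1
**Holdout's Equilibrium Rent as a Multiple of Its Treaty Rent**

| Arrangement | Formula | $n=3$ | $n=6$ | $n=20$ |
|---|---|---|---|---|
| Monitoring treaty | $1$ | 1 | 1 | 1 |
| Members' quotas stay at the legal level | $(n+1)^2/(4n)$ | 1.33 | 2.04 | 5.51 |
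| Members set quotas jointly ($n\ge3$) | $4n/9$ | 1.33 | 2.67 | 8.89 |
| Holdout can assign its vessels to zones | $(4n+5)/9$ | 1.89 | 3.22 | 9.44 |
| Reciprocal monitoring treaty | $4n/(n+1)^2$ | 0.75 | 0.49 | 0.18 |

The second row applies if the treaty also fixes quotas, or if a lapse in MCS goes unobserved. The third row is the usual free rider's payoff. Adding quota cooperation to the treaty thus creates a reward for defection that grows linearly in $n$. The fourth row shows that the result depends on Perry's premise that states cannot direct trespass.

In the last row, a state that leaves earns what it would earn with no treaty at all. With this continuation, the reciprocal treaty is stable for every $n$ whenever its gain covers the cost of MCS.

*4.2. Example 2: A Spillover Between Stocks*

Modify Example 1 so that rent in zone $j$ is $1-(1-\gamma)E_j-\gamma\bar E$, where $\bar E$ is average effort and $0<\gamma<1$. This is a reduced form and is not derived from a model of migration. Put $a=1-\gamma+\gamma/n$.

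Under the basic treaty each state earns $a/(1+a)^2$ in the symmetric equilibrium, which is less than the first-best rent. The holdout game with $m_h=0$ has an equilibrium with

$$U=\frac{(1+\sqrt{an})^2}{4(\sqrt n+\sqrt a)^2}<\frac{a}{(1+a)^2}.$$

The members' defensive fishing now harms the holdout's own stock. Defection strictly lowers its rent for every $n$, even without reciprocity.

*4.3. Example 3: The East China Sea*

Perry's first calibration violates (2), because China's cost advantage exceeds the cost that patrols impose. The theorems do not apply to it as it stands.

They do apply if the three states can hire vessels at a common cost $c\le250\times10^{-6}$. The zones then have equal value, so all envy ratios are below 1. The sums $d_{hj}+d_{jh}$ are at most $42\times10^{-6}$, while the bound in (4) exceeds $127\times10^{-6}$. Theorems 1, 2(i) and 4 then hold for Japan, South Korea and China.

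**5. Conclusion and Future Work**

In Perry's model, a state with one fishery has no use for MCS when it is chosen together with quotas. When MCS is observed first, it can support the rent-maximizing outcome among any number of states. This holds with prepaid monitoring, home advantage and zones of comparable value. The treaty works because members remain free to overfish in their own defense, although they never do so while everyone complies.

Several questions remain. For $1<\kappa_h\le5/4$, this paper does not rule out a gain in equilibria where members randomize; only the bound of Theorem 1 is proved for those. The margin $\eta$ in Theorem 4 is not explicit. Joint defections, separate licenses for several fisheries within a state, biological migration and cost gaps that violate (2) are not covered. The last of these matters most for the ECS, where an efficient treaty would also have to license foreign vessels.

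**Appendix A. Proofs of Theorems 1 through 4**

Write $x$ for the holdout's quota and $d_j=d_{hj}+\beta_mm_h$. Let $e_j$ be the cost to member $j$'s vessels of entering the holdout's zone. Thus $e_j=\infty$ under the basic treaty and $e_j=d_{jh}$ under the reciprocal treaty. Lemmas 1 and 2 cover both cases.

*A.1. Proof of Theorem 1*

For $\omega>0$ define

$$I(\omega)=\sum_{j\ne h:\ e_j<\omega}\big(F_j-D_j(\omega-e_j)\big)_+,$$

$$H(\omega)=\big(D_h(\omega)-I(\omega)\big)_++\sum_{j\ne h}\big(D_j(\omega+d_j)-F_j\big)_+.$$

Here $I$ is the inflow to the holdout's zone, and $H$ is the room left for the holdout's vessels at rent $\omega$. Note that $I$ is nondecreasing in $\omega$ and $H$ is nonincreasing in each $F_j$.

**Lemma 1.**

(a) For $x,\omega>0$, $\pi_h\ge\omega$ if and only if $H(\omega)\ge x$. Hence $\pi_h$ is nonincreasing in each $F_j$.

(b) For each member, $\min\{R_j(F_j),\pi_h+d_j\}\le\pi_j\le\pi_h+d_j$. If $e_j=\infty$, then also $\pi_j\le R_j(F_j)_+$.

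*Proof.* If $f_{hj}$ and $f_{jh}$ are both positive, then $\rho_j-d_j\ge\rho_h\ge\rho_j+e_j$. So $d_j=e_j=0$ and $\rho_j=\rho_h$, and equal numbers of vessels can be sent home without changing any rent. Assume therefore that $f_{hj}f_{jh}=0$ for every member.

Suppose $\pi_h\ge\omega$, so that all $x$ vessels fish. If $f_{hj}>0$ for a member $j$, then $\rho_j\ge\omega+d_j$ and all of $j$'s vessels fish at home. Thus $f_{hj}\le D_j(\omega+d_j)-F_j$. If $f_{hh}>0$, then $\rho_h\ge\omega$. Each member with $e_j<\omega$ then has $\pi_j\ge\omega-e_j>0$, so all its vessels fish and at most $D_j(\omega-e_j)$ stay home. Thus $f_{hh}\le D_h(\omega)-I(\omega)$. Summing gives $x\le H(\omega)$.

Suppose instead that $\pi_h<\omega$. If member $j$'s term in $H(\omega)$ is positive, then $\rho_j<\omega+d_j$ gives $E_j>D_j(\omega+d_j)$, so $f_{hj}$ strictly exceeds that term. If the home term is positive, then likewise $E_h>D_h(\omega)$. Any member with $f_{jh}>0$ has $0\le\rho_j\le\rho_h-e_j<\omega-e_j$ and $f_{jj}=E_j\ge D_j(\omega-e_j)$. The inflow is therefore at most $I(\omega)$, and $f_{hh}$ strictly exceeds the home term. Hence $H(\omega)<x$, which also holds if no term is positive.

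For (b), either $f_{hj}>0$ and $\rho_j=\pi_h+d_j$, or $f_{hj}=0$ and $\rho_j\ge R_j(F_j)$. This gives the lower bound. The upper bound follows from $\rho_j\le\pi_h+d_j$ and $\rho_h\le\pi_h$. If $e_j=\infty$ and $\pi_j>0$, then $E_j\ge F_j$, which gives the last claim. ∎

Fix an equilibrium. By continuity, every quota in a state's support is a best reply. Let $\underline F_j$ be the least quota in member $j$'s support, and put

$$b=\max_{j\ne h}\{R_j(\underline F_j)-d_j\}.$$

For quotas in the supports, all the members' terms in $H(\omega)$ vanish when $\omega\ge b$.

**Lemma 2.** If $U>0$, at least one of the following holds.

(A) Some $x$ in the holdout's support has $R_h(x)\ge b$, and $\pi_h\le R_h(x)$ almost surely when $x$ is played.

(B) $U\le\max\{1,\kappa_h\}v_h$, with strict inequality if every $d_j>0$.

*Proof.* Since $U>0$, every $x$ in the support is positive. Suppose one of them has $R_h(x)_+\ge b$. For $\omega>R_h(x)_+$, $H(\omega)\le D_h(\omega)<x$. So $\pi_h\le R_h(x)_+$. Since $U>0$ forces $R_h(x)>0$, this is (A).

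Otherwise $b>0$, and every $x$ in the support exceeds $y=D_h(b)$. Then $H(b)\le y<x$, so $\pi_h<b$ on the product of the supports. By compactness, $b-\pi_h$ and $x-y$ are bounded away from zero there.

Let member $j$ attain the maximum defining $b$, and write $F=\underline F_j$. Let the random variable $\omega$ be the value of $\pi_h$ when $j$ plays $F$ and the others follow the equilibrium. Let $\omega_\varepsilon$ be its value when $j$ plays $F+\varepsilon$ instead. For small $\varepsilon>0$, uniformly over realizations,

$$R_j(F+\varepsilon)\ge\omega+d_j\ge\omega_\varepsilon+d_j. \tag{5}$$

By Lemma 1(b), $j$'s vessels earn $\omega+d_j$ before the change and $\omega_\varepsilon+d_j$ after it.

The key estimate is

$$\omega_\varepsilon\ \ge\ \omega':=\omega-\varepsilon\,\frac{b-\omega}{x-y}. \tag{6}$$

This is trivial if $\omega'\le0$. Otherwise, let $\tilde H$ be $H$ with the inflow held fixed at $I(\omega)$. The function $\tilde H$ is convex, with $\tilde H(\omega)\ge x$ and $\tilde H(b)\le y$. Since $I(\omega')\le I(\omega)$,

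$$H(\omega')\ge\tilde H(\omega')\ge x+(\omega-\omega')\frac{x-y}{b-\omega}=x+\varepsilon.$$

Raising $F$ by $\varepsilon$ lowers $j$'s term in $H(\omega')$ by at most $\varepsilon$. By (5), $j$'s term in $I(\omega')$ stays zero. Lemma 1(a) now gives (6).

Since $F$ is a best reply, (6) and the limit $\varepsilon\to0$ give

$$\mathbb E\Big[\omega+d_j-F\,\frac{b-\omega}{x-y}\Big]\le0.$$

Given $x$, the integrand is affine and increasing in $\omega$. Also $\mathbb E[\omega\mid x]\ge U/x$, because states randomize independently and $F$ is $j$'s least quota. So some $x$ in the support satisfies $U/x+d_j\le F(b-U/x)/(x-y)$. Rearranging,

$$(x-y+F)\,U+d_jx(x-y)\ \le\ (x-y)\cdot bF+F\cdot by.$$

Thus $U$ is at most a weighted average of $bF$ and $by$, strictly so if $d_j>0$. Finally, $bF=bD_j(b+d_j)\le v_{hj}$ and $by=bD_h(b)\le v_h$. This is (B). ∎

Under the basic treaty no foreign vessel enters zone $h$, so the legal quota secures $v_h$. Hence $U\ge v_h>0$. Case (A) gives $U\le xR_h(x)\le v_h$, and case (B) gives the stated bound. This proves Theorem 1. ∎

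*A.2. Proof of Theorem 2*

Assume (1) and the basic treaty, and fix deterministic quotas for the members. Put $\theta_h=\alpha_h$, and $\theta_j=R_j(F_j)-d_j$ for members. Then $H(\omega)=\sum_jw_j(\theta_j-\omega)_+$, summed over all zones. For a set $T$ of zones, let

$$W_T=\sum_{j\in T}w_j,\qquad L_T=\sum_{j\in T}w_j\theta_j.$$

By Lemma 1(a), for $x>0$,

$$\pi_h=\max_{T\ne\emptyset}\Big(\frac{L_T-x}{W_T}\Big)_+.$$

Call a nonempty set *best* if it maximizes $L_T/\sqrt{W_T}$. The holdout's greatest attainable rent $U\ge v_h$ then satisfies

$$L_T\le2\sqrt{UW_T}\quad\text{for all }T, \tag{7}$$

with equality for best sets. Its best replies are exactly the quotas $x_T=L_T/2=\sqrt{UW_T}$ with $T$ best. At $x_T$, its vessels earn $\omega_T=x_T/W_T=U/x_T$.

**Lemma 3.** Let $T$ be best. Then $\theta_j>\omega_T$ for $j\in T$, and $\theta_j<\omega_T$ for $j\notin T$. Every member $j\in T$ satisfies

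$$F_j\le2\Big(\sqrt{1+v_{hj}/U}-1\Big)x_T. \tag{8}$$

*Proof.* Write $W=W_T$. For $j\in T$, apply (7) to $T\setminus\{j\}$:

$$w_j\theta_j\ge2\sqrt U\big(\sqrt W-\sqrt{W-w_j}\big)>w_j\omega_T.$$

For $j\notin T$, applying (7) to $T\cup\{j\}$ gives $w_j\theta_j\le2\sqrt U(\sqrt{W+w_j}-\sqrt W)<w_j\omega_T$.

For a member, $F_j+w_j\theta_j=w_j(\alpha_j-d_j)\le2\sqrt{v_{hj}w_j}$. If $j\in T$, the first inequality above and the Cauchy–Schwarz inequality give

$$F_j\le2\sqrt{v_{hj}w_j}+2\sqrt{U(W-w_j)}-2x_T\le2\sqrt{(v_{hj}+U)W}-2x_T,$$

which is (8). ∎

Define member $j$'s marginal rent against $T$ by

$$\mu_j(T)=\begin{cases}\alpha_j-2F_j/w_j,&j\notin T,\\ d_j+(L_T/2-F_j)/W_T,&j\in T.\end{cases}$$

A *stationary pair* consists of member quotas $F_j\in(0,w_j\alpha_j)$ and a probability distribution $\lambda$ on the best sets, such that $M_j:=\sum_T\lambda_T\mu_j(T)=0$ for every member. The holdout is understood to play $x_T$ with probability $\lambda_T$.

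**Lemma 4.**

(a) A stationary pair exists.

(b) Every equilibrium in which no member randomizes comes from a stationary pair.

(c) A stationary pair is an equilibrium if $F_j\le x_T$ for every $T$ with $\lambda_T>0$ and every member $j\in T$.

(d) If all the inequalities in (c) are strict, then $U=v_h$.

*Proof.* (a) Let $F$ range over $\prod_{j\ne h}[0,w_j\alpha_j]$ and $\lambda$ over all distributions on nonempty sets. Send $F_j$ to the projection of $F_j+M_j$ onto its interval, and send $\lambda$ to the set of distributions on best sets. This correspondence on a compact convex set has a closed graph and nonempty convex values, so it has a fixed point (Kakutani 1941).

At a fixed point, $F_j=0$ is impossible because it gives $M_j>0$. The value $F_j=w_j\alpha_j$ is also impossible: then $\theta_j\le0$, so $j$ is in no best set and $M_j=-\alpha_j$. Hence $F_j$ is interior and $M_j=0$.

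(b) The holdout mixes over quotas $x_T$ with $T$ best. By Lemma 1, a member earns positive rent from a small positive quota and nothing from $F_j\ge w_j\alpha_j$. So $F_j$ is interior. The strict inequalities of Lemma 3 survive a small change $\delta$ in $F_j$. Against $x_T$, the member's vessels then earn $R_j(F_j+\delta)$ if $j\notin T$, and $d_j+\omega_T-\delta/W_T$ if $j\in T$. The derivative of its expected rent is thus $M_j$, which must vanish.

(c) A member's rent need not be concave in its quota, so large deviations must be checked. Let $j$ deviate to $F'=F_j+\delta\in(0,w_j\alpha_j]$; other deviations earn nothing. Primes denote values after the deviation.

If $j\notin T$, its rent against $x_T$ is at most $F'R_j(F')$.

If $j\in T$, the holdout's own optimality supplies a bound. Put $\omega=\pi_j'-d_j$ and suppose $\omega>0$. Lemma 1 gives $H'(\omega)\ge x_T$ and $\omega\le\theta_j'$. Restoring $F_j$ therefore changes $j$'s term in $H'(\omega)$ by at least $\delta$, so

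$$H(\omega)\ge x_T+\delta\ge F'>0.$$

Against the original quotas, the holdout could thus have earned at least $\omega(x_T+\delta)$. Hence $\omega\le U/(x_T+\delta)$, which also holds if $\omega\le0$. The member's rent against $x_T$ is therefore at most

$$d_j(F_j+\delta)+U\,\frac{F_j+\delta}{x_T+\delta}=d_j(F_j+\delta)+U-U\,\frac{x_T-F_j}{x_T+\delta}. \tag{9}$$

This is concave in $\delta$ because $F_j\le x_T$.

In both cases the bound is concave, is exact at $\delta=0$, and has derivative $\mu_j(T)$ there. The expected gain from deviating is at most $\delta M_j=0$.

(d) If $U>v_h$, then $\{h\}$ is not best, so every best set contains a member. By Lemma 3, every best set contains a fixed member $j$ with the largest $\theta_j$. The strict inequalities and $d_j\ge0$ then give $M_j>0$, a contradiction. ∎

*Part (i).* Consider any stationary pair. Since $v_{hj}\le\frac54v_h\le\frac54U$, inequality (8) gives $F_j\le x_T$. The pair is an equilibrium by Lemma 4(c). If $U>v_h$, the inequalities would be strict, contradicting Lemma 4(d). So $U=v_h$. Lemma 4(a) and (b) now show that $h$ is deterred.

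*Part (ii).* First let $n=2$. Take $\alpha_h=\alpha_j=1$, $w_h=1$, $w_j=\kappa$, and zero trespass costs. Put $W=1+\kappa>9/4$ and $F=F_j$. The number $z=1-(x+F)/W$ lies between $1-x$ and $1-F/\kappa$, and Lemma 1 gives

$$\pi_h=\max\{1-x,\ z\}_+,\qquad \pi_j=\min\{1-F/\kappa,\ z\}_+.$$

Beyond $W/2$, each state's rent is strictly decreasing in its own quota wherever it is positive. The holdout earns positive rent in equilibrium, so $x\le W/2$. The member can then earn positive rent, so $F\le W/2$. On this range the member's rent is the minimum of two strictly concave functions of $F$. It therefore does not randomize, and Lemma 4(b) applies.

Suppose $U=v_h=1/4$. Then (7) gives $F\ge W-\sqrt W$, which exceeds both $\kappa/2$ and $W/3$. Every best set contains $h$, since $\theta_h>\theta_j$. But

$$\mu_j(\{h\})=1-\frac{2F}{\kappa}<0,\qquad \mu_j(\{h,j\})=\frac{W-3F}{2W}<0,$$

which contradicts $M_j=0$. So $U>v_h$.

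For larger $n$, add zones $i$ with $d_{hi}\ge\alpha_i$. They do not affect $H$. ∎

*A.3. Proof of Theorem 3*

Choose units so that every $\alpha_k=1$ and $w_h=1$. Let $d$ be the common value of the $d_j$, and put $W=\sum_jw_j$ and $B=\max_jw_j\ge1$. Since $W\ge nB/K$ and $B\le K$, the hypothesis gives $W\ge200B^4$.

Take any stationary pair and put $X=\sqrt{UW}$. Since $U\ge1/4$, $X>7B^2$. Let $i$ be a member with the least $\theta_i$. By Lemma 3, the only best set that can contain $i$ is the set $N$ of all zones. Write $\ell=\lambda_N$ and $a_j=R_j(F_j)=\theta_j+d$.

Let $j$ be any member. For every best $T\ne N$, $\mu_i(T)=2a_i-1$ and

$$\mu_j(T)-\mu_i(T)\ge\theta_j-\theta_i.$$

Indeed, the difference is $2(a_j-a_i)$ if $j\notin T$. If $j\in T$, then $\mu_j(T)=d+\omega_T-F_j/W_T\ge a_i-(1-a_j)$. Also $\mu_j(N)-\mu_i(N)\ge-B/W$. So $M_j=M_i$ gives

$$(1-\ell)(\theta_j-\theta_i)\le\ell B/W.$$

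Next, $\mu_i(T)\ge-1$ for best $T\ne N$, and $\mu_i(N)\ge(X-B)/W$ if $\ell>0$. So $M_i=0$ gives $\ell(X-B)/W\le1-\ell$. Hence $\ell<1$ and $\theta_j-\theta_i\le B/(X-B)$.

By (7), $W\theta_i\le L_N\le2X$, so $\theta_i\le2U/X$. Therefore

$$\frac{\theta_j}{U}\le\frac2X+\frac{4B}{X-B}\le\frac{2}{7B}+\frac{2}{3B}<\frac1B.$$

If $j$ lies in a best set $T$, then $x_T=U/\omega_T>U/\theta_j>B>F_j$. Lemma 4 completes the proof. ∎

*A.4. Proof of Theorem 4*

Suppose some equilibrium has $U\ge v_h$. Case (B) of Lemma 2 is impossible, because $\kappa_h\le1$ and every $d_j>0$. In case (A), $v_h\le U\le xR_h(x)\le v_h$. So $U=v_h$ and $x$ is the legal quota. When $x$ is played, $\pi_h=\omega^*:=\alpha_h/2\ge b$ almost surely.

The members' terms in $H(\omega^*)$ vanish, while $H(\omega^*)\ge x=D_h(\omega^*)$. Hence $I(\omega^*)=0$. Since (4) gives $e_j<\omega^*$, almost surely

$$F_j\le D_j(\omega^*-e_j)\quad\text{for every member }j. \tag{10}$$

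The right side of (10) is positive. To see this, note that when $x$ is played the holdout's vessels all stay home, by the proof of Lemma 1(a). Then $\rho_h=\omega^*$ and $\pi_j\ge\omega^*-e_j>0$. By continuity, $\pi_j>0$ with positive probability. If $F_j$ were always zero, a small positive quota would be a profitable deviation.

Thus (10) gives $R_j(F_j)\ge\omega^*-e_j$. By (4),

$$R_j(F_j)-d_j\ \ge\ \theta:=\omega^*-\max_{i\ne h}(d_i+e_i)\ >\ \frac{\alpha_h\sqrt s}{1+\sqrt s}.$$

Put $W=\sum_jw_j$ and $\omega=(s\alpha_h+(1-s)\theta)/2$. Then $\alpha_h\sqrt s/2<\omega<\omega^*$. So $I(\omega)=0$ and

$$H(\omega)\ge W\big(s\alpha_h+(1-s)\theta-\omega\big)=W\omega.$$

The quota $W\omega$ therefore earns at least $W\omega^2>Ws\alpha_h^2/4=v_h=U$, a contradiction. Hence $U<v_h$ in every equilibrium.

If no margin $\eta$ worked on a neighborhood, there would be parameters converging to the given ones, and equilibria for them with $\liminf U\ge v_h$. A subsequence of these equilibria converges weakly. Payoffs converge uniformly on the compact strategy sets, so the limit is an equilibrium with $U\ge v_h$. That has just been excluded. ∎

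**Appendix B. Verification of the Examples**

*B.1. Example 1*

When members issue equal positive quotas, Lemma 3 shows that only $\{h\}$ and the set $N$ of all zones can be best.

*Row 1.* At $F=\sqrt n/(\sqrt n+1)$, $L_N=\sqrt n$, so both sets are best and $U=1/4$. Here $\mu_j(\{h\})=-2\sqrt n\,\mu_j(N)$, so the stated probabilities give a stationary pair. Since $F\le\sqrt n/2$, Lemma 4(c) applies.

*Row 2.* At $F=1/2$, $L_N=(n+1)/2$, so $U=(n+1)^2/(16n)$.

*Row 3.* Let the members issue $n/3$ quotas in total, divided equally. For $n\ge3$ the holdout's best reply is $x=n/3$, and each side earns $n/9$. Whatever the members do, every zone has rent at most $\omega=\pi_h$. Their joint rent is thus at most $n\omega(1-\omega)-n\omega/3\le n/9$ if $\omega\le1/2$, and at most $n/4-n/6$ otherwise.

*Row 4.* The holdout earns $1/4$ at home and the duopoly rent $1/9$ in each other zone.

*Row 5.* Let every state issue $F=n/(n+1)$, the equilibrium quota of the commons. It suffices to show that a lone deviator's vessels earn at most $(1-Q/n)_+$, where $Q$ is the total quota. For the holdout this follows from $H(\omega)=(n(1-\omega)-(n-1)F)_+$.

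Suppose member $j$ deviates and earns $\omega=\pi_j>0$ per vessel. Lemma 1 gives $H(\omega)\ge F$. If $I(\omega)\le1-\omega$, this inequality reads $\omega\le1-Q/n$. Otherwise the inflow cannot fit in zone $h$ at rent $\omega$, so $\rho_h<\omega$. Then $j$'s vessels all fish at home and $F_j\le1-\omega$. The inflow must come from the other members, so $F>1-\omega$. This gives $H(\omega)=1-\omega-F_j<F$, a contradiction.

*B.2. Example 2*

The subgame again has a potential that is strictly concave in efforts. In the profiles below, non-deviating members issue less than 1. If a deviator earns positive rent, then all vessels fish. Indeed, a holdout earns at least as much per vessel as any member. A member with idle vessels would have a zone with no foreign vessels, zero rent and hence the greatest effort, which is impossible at effort below 1. So $\bar E$ may be taken to be the average quota.

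Under the treaty, a state issuing $x$ against equal quotas $F$ earns $x(1-ax-(1-a)F)_+$. The symmetric equilibrium is $F=1/(1+a)$, with rent $a/(1+a)^2$.

A holdout's vessels earn $\phi(x)_+$, where

$$\phi(x)=1-(1-\gamma)\min\{x,\bar E\}-\gamma\bar E=\max\Big\{1-ax-(1-a)F,\ 1-\frac{x+(n-1)F}{n}\Big\}.$$

Take $F=\sqrt n/(\sqrt n+\sqrt a)$. Since $an>1$, this lies strictly between $1/(1+a)$ and $n/(n+1)$. The two branches of $x\phi(x)$ have the same maximum $U=(1-(1-a)F)^2/(4a)$, attained at points $x_0<F<x_1$. This is the value stated in Section 4.2. It is below the treaty rent because $F>1/(1+a)$ and $a<1$.

A member's marginal rent is $-((1+a)F-1)(1-\gamma/(2an))<0$ against $x_0$, and $(x_1-F)/n>0$ against $x_1$. Let the holdout mix so that these average to zero.

Now let member $j$ deviate to $F+\delta>0$. Against $x_0$, its rent is at most the concave quadratic that applies when nobody trespasses. Against $x_1$, its zone has $E_j\ge\min\{x_1+\delta,\bar E\}$. For if $E_j<\bar E$, then $E_h\le E_j$, and the other members' zones hold only their own $F>\bar E$ vessels. In that case $E_j=x_1+F+\delta-E_h>x_1+\delta$.

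Against $x_1$, its vessels therefore earn at most $\phi(x_1+\delta)_+\le U/(x_1+\delta)$. This is the bound (9), and the argument of Lemma 4(c) shows that the deviation does not pay.
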